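# Fixed Design Regression under Positive Association: Comparison with Independent Errors in Every Norm, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function is estimated by a weighted sum of $n$ observations taken at fixed design points. The errors are centered and positively associated, and the eigenvalues of their covariance matrix are at most $B$. For a stationary sequence, such a bound follows from summability of the covariances. It is shown that, for every design, all weights and every norm, the risk of the estimate is at most $C(\log 3n)^{7/2}$ times its largest risk under independent centered errors of variance at most $B$. Moreover, the error vector is dominated in the convex order by $C\sqrt B(\log 3n)^{7/2}$ times a vector of independent symmetric variables with tail $s^{-2}$. The exponent 2 cannot be increased, even for bounded stationary errors. As an application, estimates with weights of order $1/n$ are shown to be asymptotically normal uniformly over classes of weights with bracketing or uniform entropy $O(\varepsilon^{-r})$, $r<2$. For this, the errors are also assumed to be stationary, with a moment of order above 2, and with covariance tail sums decaying like a sufficiently high negative power of the logarithm.

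*Key words and phrases:* Fixed design regression, association, convex order, maximal inequality, entropy, uniform asymptotic normality.

## 1 Introduction

An unknown function $g$ is observed with error at nonrandom points $x_{n1},\dots,x_{nn}$ of $\mathbb R^d$:

$$Y_{ni}=g(x_{ni})+\xi_i,\qquad 1\le i\le n. \tag{1.1}$$

Kernel, spline and series estimates of $g$ all have the form

$$g_n(x)=\sum_{i=1}^n w_{ni}(x)Y_{ni}. \tag{1.2}$$

Roussas (2001) studied (1.2) at one point $x$. For stationary associated errors with summable covariances and a moment of order above 2, he obtained asymptotic normality under conditions on the weights and on the variance of the estimate. His result suggests that association with summable covariances can take the place of independence. However, uniform error bounds and simultaneous inference concern the whole function $g_n-Eg_n=\sum_i\xi_iw_{ni}$, and covariances alone do not control this sum in a general norm.

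Theorem 2.1 shows that, under positive association, they do. In every norm, the sum obeys the worst-case bound for independent errors with the same variance bound, up to a power of $\log n$. No stationarity, higher moment or rate of decay is assumed, and the order in which the design points are visited is arbitrary. Theorem 3.1 uses the same method to make asymptotic normality uniform over large classes of weights of order $1/n$. It requires stationarity, a moment of order above 2, and a logarithmic rate in the summability of the covariances. Negative association is not treated.

Earlier results under positive association concern scalar sums or special index sets. Maxima of partial sums were treated by Newman and Wright (1981, 1982), and sums over rectangles, under polynomial decay, by Bulinski and Keane (1996). Moment bounds are due to Birkel (1988) and Shao and Yu (1996), and a central limit theorem for one weighted sum to Peligrad and Utev (1997). General entropy conditions are classical under independence (Alexander and Pyke (1986), Ossiander (1987)). El Machkouri et al. (2013) obtained such results for functions of independent variables under physical dependence conditions.

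For scalar sums, Shao (2000) proved that negatively associated variables are dominated in the convex order by independent ones. Under positive association, that inequality is reversed (Denuit et al. (2001)). The vector comparisons of van Handel (2025) and Bednorz and Martynek (2026) have no logarithmic loss, but their hypotheses force exponential moments of all linear forms. Eldan and Lehec (2014) compare norms under log-concavity. I know of no earlier comparison in general norms under positive association and a covariance bound alone.

Several devices in the proofs are borrowed. Lemma 2.2 is inspired by the use of Gaussian projections in Arora et al. (2009) and Lee (2005). The passage to Hilbert space was suggested by Naor (2021). Indexing brackets by short samples resembles the container method of Balogh et al. (2015) and Saxton and Thomason (2015). Convex hulls are discretized by Maurey's method (Pisier (1981)). Section 3 uses smoothed maxima and Gaussian interpolation as in Chernozhukov et al. (2013).

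Section 2 contains the comparison theorem and examples showing its limits. Section 3 deals with asymptotic normality. The notion of dependence used in both is the following.

**Definition 1.1.** A random vector $\xi$ is *positively associated* (PA) if $\operatorname{Cov}(f(\xi),f'(\xi))\ge0$ for all coordinatewise nondecreasing $f,f'$ such that $f(\xi)$ and $f'(\xi)$ are square integrable. A sequence is PA if each of its finite segments is.

Independent variables are PA, and so are nondecreasing functions of PA variables (Esary et al. (1967)).

Throughout, $\xi=(\xi_1,\dots,\xi_n)$ and $\ell=\log(3n)$. The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_n$ is the standard basis. Constants $C$ may change from line to line. They are absolute in Section 2, and independent of $n$ in Section 3.

## 2 Comparison with Independent Errors

Let $\mathcal I$ be the class of random vectors in $\mathbb R^n$ with independent symmetric coordinates of variance at most 1. For a nonempty bounded $T\subset\mathbb R^n$, set

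$$h_T(y)=\sup_{t\in T}\langle t,y\rangle,\qquad \gamma(T)=\sup_{\zeta\in\mathcal I}Eh_T(\zeta).$$

Every seminorm on $\mathbb R^n$ is of the form $h_T$. Let $\eta$ have independent symmetric coordinates with $P(|\eta_i|>s)=s^{-2}$ for $s\ge1$.

**Assumptions (A)**

(A1) The $\xi_i$ have mean 0 and finite variance.

(A2) The vector $\xi$ is PA, and the eigenvalues of its covariance matrix are at most $B$, where $B>0$.

**Comments on the assumptions**

(a) For a stationary PA sequence with autocovariances $\sigma_j$, one may take $B=\sum_{j\in\mathbb Z}\sigma_j$.

(b) Say that $f$ has constants $(a_i)$ if $|f(y)-f(y')|\le\sum_ia_i|y_i-y_i'|$ for all $y,y'$. The functions $\sum_ia_iy_i\pm f(y)$ are then nondecreasing. This gives the inequality of Newman (1980): if $f'$ has constants $(a_i')$, then

$$|\operatorname{Cov}(f(\xi),f'(\xi))|\le\sum_{i,j}a_ia_j'\operatorname{Cov}(\xi_i,\xi_j). \tag{2.1}$$

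In particular,

$$\operatorname{Var}f(\xi)\le B\sum_ia_i^2. \tag{2.2}$$

Theorem 2.1 uses (A2) only through (2.2) for convex $f$, so it holds for every centered vector with that property.

**Theorem 2.1** *(comparison).* There is an absolute constant $C_0$ such that, under (A1)–(A2), the following hold with $\Lambda=C_0\ell^{7/2}$.

(i) For every nonempty bounded $T\subset\mathbb R^n$,
$$Eh_T(\xi)\le\Lambda\sqrt B\,\gamma(T).$$

(ii) For every seminorm on $\mathbb R^n$ and every $s>0$,
$$P(\|\xi\|>\Lambda\sqrt B\,s)\le8P(\|\eta\|>s).$$

(iii) For every convex $\Phi:\mathbb R^n\to\mathbb R$,
$$E\Phi(\xi)\le E\Phi(\Lambda\sqrt B\,\eta).$$

By Strassen (1965), part (iii) means that $\xi$ and $\eta$ can be coupled so that $\xi=\Lambda\sqrt B\,E(\eta\mid\xi)$.

**Corollary 2.1.** Let $g,w_{n1},\dots,w_{nn}$ belong to a normed space of functions. Let $\mathcal R_{PA}$ be the supremum of $E\|g_n-g\|$ over errors satisfying (A1)–(A2). Let $\mathcal R_{ind}$ be its supremum over independent centered errors of variance at most $B$. Then

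$$\mathcal R_{ind}\le\mathcal R_{PA}\le(1+\Lambda)\mathcal R_{ind}.$$

**Proof.** Independent errors are PA, which gives the first inequality. The bias has norm at most $\mathcal R_{ind}$, by Jensen's inequality. For independent symmetric errors, $E\|g_n-Eg_n\|\le E\|g_n-g\|$. Now apply part (i) to the seminorm $y\mapsto\|\sum_iy_iw_{ni}\|$. ■

The theorem is proved by shrinking $T$ repeatedly. Set

$$d_i(T)=\sup_{t\in T}t_i-\inf_{t\in T}t_i,\qquad D(T)^2=\sum_id_i(T)^2.$$

Let $\mathcal F(T)$ consist of the functions $y\mapsto\sup\{\langle t,y\rangle+c:(t,c)\in A\}$, where $A$ is a nonempty bounded subset of $T\times\mathbb R$. Define

$$v(T)^2=\sup_{f,f'\in\mathcal F(T)}\operatorname{Var}(f(\xi)-f'(\xi)).$$

Let $t^0$ be the center of the smallest coordinate box containing $T$. For $f\in\mathcal F(T)$, the function $f-\langle t^0,\cdot\rangle$ is convex and has constants $d_i(T)/2$. Hence, for any centered random vector $X$,

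$$v(T)\le\sqrt B\,D(T),\qquad Eh_T(X)\le\tfrac12\sum_id_i(T)E|X_i|. \tag{2.3}$$

**Proposition 2.1.** Let $T$ be nonempty, compact and convex. Then $D(T)\le4\gamma(T)$. Under (A1), there is a nonempty compact convex $T'\subset T$ with $D(T')\le D(T)/2$ and

$$Eh_T(\xi)\le Eh_{T'}(\xi)+C\ell^{5/2}\,\frac{\gamma(T)v(T)}{D(T)},$$

where $0/0=0$.

The theorem is first deduced from this proposition.

**Proof of Theorem 2.1.** (i) We may replace $T$ by its closed convex hull. Apply the proposition $\lceil\log_2n\rceil$ times. The last set has $D\le D(T)/n$, so (2.3) gives

$$Eh_T(\xi)\le C\ell^{7/2}\sup_{\emptyset\ne Q\subset T}\frac{\gamma(Q)v(Q)}{D(Q)}+\sqrt{B/n}\,D(T). \tag{2.4}$$

Now use $v(Q)\le\sqrt B D(Q)$, $\gamma(Q)\le\gamma(T)$ and $D(T)\le4\gamma(T)$. Call the resulting factor $\Lambda_1$.

(ii) By scaling, let $B=s=1$. Put $p=P(\|\eta\|>1)$; we may assume $p\le1/8$. Lévy's inequality (Ledoux and Talagrand (1991), Proposition 2.3) gives $P(\max_i|\eta_i|\|e_i\|>1)\le2p$. Consequently,

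$$\sum_i\|e_i\|^2\le-\log(1-2p)\le3p.$$

By (2.2), the variance of $\|\xi\|$ is at most $3p$, and so is that of $\|\zeta\|$ for each $\zeta\in\mathcal I$.

By Chebyshev's inequality, $|\zeta_i|$ is stochastically smaller than $|\eta_i|$. The contraction principle (ibid., Theorem 4.4) therefore gives $P(\|\zeta\|>1)\le2p\le1/4$. With the variance bound, this yields $E\|\zeta\|\le2$. Thus $E\|\xi\|\le2\Lambda_1$ by part (i), and $P(\|\xi\|>\Lambda_2)\le3p$ for $\Lambda_2=2\Lambda_1+1$.

(iii) Again let $B=1$. After subtracting an affine function, assume $\Phi\ge0=\Phi(0)$. Put $\Psi(y)=\Phi(y)+\Phi(-y)$. For $c>0$, the set $\{\Psi\le c\}$ is the unit ball of a seminorm, so

$$P(\Psi(\xi/\Lambda_2)>c)\le8P(\Psi(\eta)>c).$$

Integration gives $E\Phi(\xi/\Lambda_2)\le16E\Phi(\eta)$. Since $\Phi(y/16)\le\Phi(y)/16$, we get $E\Phi(\xi/(16\Lambda_2))\le E\Phi(\eta)$. As $\Phi$ is arbitrary, all three parts hold for any $\Lambda\ge16\Lambda_2$. ■

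Two lemmas are needed for Proposition 2.1. The first covers $T$ by boxes that are narrow on average and are generated by a small family.

**Lemma 2.1.** Let a nonempty set $T$ lie in a coordinate box with center $t^0$ and sides $d_i$, where $D^2=\sum_id_i^2>0$. For $d_i>0$, put $z_i=e_i/d_i$. Let $\pi$ be the probability on $\mathcal Z=\{\pm z_i\}$ with $\pi(\pm z_i)=d_i^2/(2D^2)$. Let $\omega>0$, and let $q\ge(2\gamma(T)/(\omega D))^2$ be a positive integer.

There is a family $U_0$ of at most $(2n)^q$ functions $\mathcal Z\to[-1,1]$, each of $\pi$-mean 0, whose convex hull $U$ has the following property. For every $t\in T$, some $u\in U$ satisfies

$$\langle t-t^0,z\rangle\le\omega+u(z)\quad\text{for all }z\in\mathcal Z. \tag{2.5}$$

**Proof.** Translate so that $t^0=0$, and write $h=h_T$. Then $|\langle t,z\rangle|\le1/2$ on $T\times\mathcal Z$.

Let $V_j$ be the sum of $j$ independent draws from $\pi$. By Jensen's inequality, $Eh(V_j)$ is nonnegative and nondecreasing in $j$. Let $\nu$ be an independent Poisson variable of mean $q$, so that $P(\nu\ge q)\ge1/2$. The coordinates of $V_\nu$ are independent and symmetric, with variance at most $q/D^2$. Hence, for every positive integer $q$,

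$$Eh(V_q)\le2Eh(V_\nu)\le2\gamma(T)\sqrt q/D. \tag{2.6}$$

For the $q$ of the lemma, this is at most $\omega q$.

For $1\le j\le q$ and each sum $y$ of $j-1$ elements of $\mathcal Z$, define

$$u_{j,y}(z)=Eh(y+z+V_{q-j})-Eh(y+V_{q-j+1}).$$

These functions form $U_0$. There are at most $(2n)^q$ of them, and each has $\pi$-mean 0. Both expectations are within $1/2$ of $Eh(y+V_{q-j})$, so $|u_{j,y}|\le1$.

Let $p$ be any probability on $\mathcal Z$. Let $V_j'$ be the sum of $j$ independent draws from $p$, independent of the previous ones. Then

$$Eh(V_j'+V_{q-j})-Eh(V_{j-1}'+V_{q-j+1})=E\langle p,u_{j,V_{j-1}'}\rangle\le\max_{u\in U}\langle p,u\rangle.$$

Summing over $j$, we obtain, for $t\in T$,

$$q\sum_zp(z)\langle t,z\rangle\le Eh(V_q')\le\omega q+q\max_{u\in U}\langle p,u\rangle.$$

Thus $\min_p\max_{u\in U}\sum_zp(z)(\omega+u(z)-\langle t,z\rangle)\ge0$. The minimax theorem gives (2.5). ■

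The second lemma says that a vector shared, approximately, by all near-maximizers of a concentrated random function is almost nonrandom.

**Lemma 2.2.** Let $X_1,\dots,X_N$ be square integrable, with maximum $X^*$. Let $\varphi_1,\dots,\varphi_N$ be distinct nonrandom unit vectors in a Euclidean space, and let $W$ be a random vector in that space. Suppose that, for positive $v,\varepsilon,\rho$:

(a) $\operatorname{Var}(\max_k(X_k+c_k)-X^*)\le v^2$ for all $c\in\mathbb R^N$;

(b) $|\varphi_k-W|\le\varepsilon+((X^*-X_k)/\rho)^{1/2}$ for all $k$;

(c) $\rho\ge\varepsilon^{-3}v\sqrt{2\log N}$.

Then $E|W-EW|^2\le9\varepsilon^2$.

**Proof.** Let $\Gamma$ be an independent standard Gaussian vector, and let $E'$ denote integration over $\Gamma$ alone. Put $b=v/\varepsilon$ and

$$M=\max_k\,(X_k+b\langle\Gamma,\varphi_k\rangle).$$

Let $\hat k$ be the almost surely unique maximizer, and set $W'=E'\varphi_{\hat k}$.

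If $k^*$ is the first index attaining $X^*$, then $X^*-X_{\hat k}\le b\langle\Gamma,\varphi_{\hat k}-\varphi_{k^*}\rangle$. Since $k^*$ does not depend on $\Gamma$,

$$E'(X^*-X_{\hat k})\le b\sqrt{2\log N}\le\varepsilon^2\rho.$$

By (b) and Jensen's inequality, $|W'-W|\le2\varepsilon$.

Gaussian integration by parts gives $bW'=E'[\Gamma(M-X^*)]$. With $Z=M-X^*-E(M-X^*\mid\Gamma)$, it follows that $b(W'-EW')=E'(\Gamma Z)$. The coordinates of $\Gamma$ are orthonormal in $L^2$, so Bessel's inequality and (a) yield

$$b^2E|W'-EW'|^2\le EZ^2\le v^2.$$

Hence $(E|W-EW'|^2)^{1/2}\le3\varepsilon$, and the assertion follows. ■

**Proof of Proposition 2.1.** Write $d_i,D,\gamma,v$ for the quantities attached to $T$. We may assume $D>0$ and, by translation, that the smallest box containing $T$ is centered at 0. For this box, $h_T=1/2$ on $\mathcal Z$. So (2.6) with $q=1$ gives $D\le4\gamma$.

If $v=0$, then $h_T(\xi)=\langle t,\xi\rangle$ almost surely for any fixed $t\in T$, and $T'=\{t\}$ will do. Assume $v>0$, and set

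$$\omega=\tfrac1{16},\quad\varepsilon=\tfrac1{320},\quad\lambda=\ell/\varepsilon,\quad m=\lceil\lambda^2/\varepsilon^2\rceil,\quad q=\lceil(32\gamma/D)^2\rceil,$$

$$\rho=\varepsilon^{-3}v\sqrt{2qm\ell},\qquad s=\lambda\rho.$$

Since $D\le4\gamma$,

$$s+v\le C\ell^{5/2}\gamma v/D. \tag{2.7}$$

Take $U$ from Lemma 2.1, and let $\Theta$ be the set of pairs $(t,u)\in T\times U$ satisfying (2.5). It is compact and convex, and it projects onto $T$. Let $(\hat t,\hat u)$ maximize $\langle t,\xi\rangle$ over $\Theta$, and put $\bar u=E\hat u$. Here and below, the maximizer over $\Theta$ of least Euclidean norm is chosen, which ensures measurability. The aim is to find a near-maximizer whose $u$ exceeds $\bar u$ by little at every point of $\mathcal Z$.

*Step 1: a penalty.* Define

$$R(u)=\lambda^{-1}\log\sum_ze^{\lambda(u(z)-\bar u(z))},\qquad p_u(z)=e^{\lambda(u(z)-\bar u(z)-R(u))}.$$

The function $R$ is convex, and its gradient is the probability vector $p_u$. Relative entropy dominates squared Hellinger distance, so

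$$\lambda\,[R(u')-R(u)-\langle p_u,u'-u\rangle]=\sum_zp_u(z)\log\frac{p_u(z)}{p_{u'}(z)}\ge|\sqrt{p_u}-\sqrt{p_{u'}}|^2. \tag{2.8}$$

Given $u\in U$, let $u'$ be the average of $m$ independent random elements of $U_0$, each with mean $u$. Hoeffding's lemma gives $Ee^{\lambda(u'(z)-u(z))}\le e^{\lambda^2/(2m)}$. By Jensen's inequality, the left side of (2.8) has mean at most $\lambda^2/(2m)\le\varepsilon^2$. So some such average satisfies $|\sqrt{p_u}-\sqrt{p_{u'}}|\le\varepsilon$.

There are at most $(2n)^{qm}$ averages. We thus have distinct unit vectors $\varphi_1,\dots,\varphi_N$, with $\log N\le qm\ell$, for which the compact sets

$$\Theta_k=\{(t,u)\in\Theta:|\sqrt{p_u}-\varphi_k|\le\varepsilon\}$$

cover $\Theta$. Discard those that are empty.

*Step 2: the gradient at the penalized maximum is almost nonrandom.* Let $(t^*,u^*)$ maximize $\langle t,\xi\rangle-sR(u)$ over $\Theta$, and put $p^*=p_{u^*}$. The first-order condition is

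$$\langle t-t^*,\xi\rangle\le s\langle p^*,u-u^*\rangle,\qquad(t,u)\in\Theta. \tag{2.9}$$

By (2.8) and (2.9), the penalized objective at $(t,u)$ falls short of its maximum by at least $\rho|\sqrt{p_u}-\sqrt{p^*}|^2$.

Let $X_k$ be the maximum of this objective over $\Theta_k$. Condition (b) of Lemma 2.2 then holds with $W=\sqrt{p^*}$. Condition (a) holds because $\max_k(X_k+c_k)$ and $X^*$ are values at $\xi$ of members of $\mathcal F(T)$. Condition (c) holds by the choice of $\rho$.

Let $p'$ be a copy of $p^*$ independent of $\xi$. The lemma and the Cauchy–Schwarz inequality give

$$E\sum_z|p^*(z)-p'(z)|\le2E|\sqrt{p^*}-\sqrt{p'}|\le6\sqrt2\,\varepsilon\le9\varepsilon.$$

As $|\hat u(z)|\le1$, it follows that

$$E\langle p^*,\hat u-\bar u\rangle=E\langle p^*-p',\hat u\rangle\le9\varepsilon. \tag{2.10}$$

*Step 3: the smaller set.* Put $M=\max_z(u^*(z)-\bar u(z))$. Then $M\ge0$, because $u^*-\bar u$ has $\pi$-mean 0. Also,

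$$\langle p^*,u^*-\bar u\rangle=R(u^*)+\lambda^{-1}\sum_zp^*(z)\log p^*(z)\ge M-\varepsilon.$$

Combine this with (2.9) at $(\hat t,\hat u)$ and with (2.10), to obtain

$$E\Big[\frac{h_T(\xi)-\langle t^*,\xi\rangle}{s}+M\Big]\le10\varepsilon=\frac1{32}.$$

Both terms in the brackets are nonnegative. So, with probability at least $1/2$, both are at most $1/16$. On that event, $t^*$ belongs to the nonrandom compact convex set

$$T'=\{t\in T:\langle t,z\rangle\le\tfrac18+\bar u(z)\text{ for all }z\in\mathcal Z\},$$

and $h_T(\xi)-h_{T'}(\xi)\le s/16$. This difference has variance at most $v^2$, so its mean is at most $s/16+\sqrt2\,v$. By (2.7), this is the required bound.

Finally, $d_i(T')\le d_i$. When $d_i>0$, we also have $d_i(T')\le d_i(\frac14+\bar u(z_i)+\bar u(-z_i))$. Since $\bar u$ has $\pi$-mean 0,

$$D(T')^2\le\sum_{i:\,d_i>0}d_i^2\big(\tfrac14+\bar u(z_i)+\bar u(-z_i)\big)=D^2/4.\qquad■$$

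The tail exponent of $\eta$ is the best possible one.

**Proposition 2.2.** For each $\kappa>2$, there are a bounded, centered, stationary PA sequence with summable covariances, seminorms on $\mathbb R^n$, and $c>0$ with the following property. If $\eta'$ has i.i.d. coordinates from a fixed centered law with a finite moment of order $\kappa$, then $E\|\xi\|\ge n^cE\|\eta'\|$ for all large $n$.

**Proof.** Fix $2<\kappa'<\kappa$. Let $L_j$, $j\in\mathbb Z$, be i.i.d. nonnegative integers with $P(L_j\ge k)=(k+1)^{-\kappa'}$. Let $\chi_i$ be the indicator that $L_j>i-j$ for some $j\le i$, and put $\xi_i=\chi_i-E\chi_i$. This sequence is stationary and PA.

Set $p_m=\prod_{k=1}^m(1-(k+1)^{-\kappa'})$. Then $P(\chi_i=0)=p_\infty>0$. Also, $\sigma_m=p_\infty(p_m-p_\infty)=O(m^{1-\kappa'})$, which is summable.

Let $k=\lfloor n^{1/\kappa'}\rfloor$, and let $\|y\|$ be the largest absolute value of a sum of $k$ consecutive coordinates. Up to scale, this is the uniform norm of a moving average estimate. With probability bounded away from 0, we have $L_j\ge k$ for some $1\le j\le n-k+1$, and then $\|\xi\|\ge p_\infty k$. On the other hand, truncation at $n^{1/\kappa}$ and Bernstein's inequality give $E\|\eta'\|=O(\sqrt{k\ell}+n^{1/\kappa}\ell)$. ■

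**Remark 2.1.** Let $H_1,\dots,H_n$ be the rows of a Hadamard matrix, and let $T=\{\pm H_j\}$. Then $\gamma(T)\le\sqrt{2n\ell}$.

If $\xi$ is uniform on $T$, its covariance matrix is the identity, yet $h_T(\xi)=n$. So association cannot be dropped from (A2).

Next let $\xi=n^{-1/2}\sum_jZ_jH_j$, where the $Z_j$ are i.i.d. with density $e^{-|s|}/2$. The Poincaré inequality for this law gives (2.2) with $B=4$, while $Eh_T(\xi)\ge\sqrt n\log n$. Under (2.2) alone, therefore, a factor of order $\sqrt\ell$ is unavoidable. Whether some logarithmic factor is needed under (A2) is left open, and the power $7/2$ is not claimed to be optimal.

## 3 Uniform Asymptotic Normality

Let $x$ range over an arbitrary nonempty set $S$, which may be a class of regions or of test functions. Set

$$t(x)=\sqrt n\,(w_{n1}(x),\dots,w_{nn}(x)),$$

$$T_\varepsilon=\{t(x)-t(x'):x,x'\in S,\ |t(x)-t(x')|\le\varepsilon\}.$$

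Let $G$ be a centered Gaussian vector with the covariance matrix of $\xi$, independent of $\xi$. The processes to be compared are

$$S_n(x)=\sqrt n\,(g_n(x)-Eg_n(x))=\langle t(x),\xi\rangle,\qquad G_n(x)=\langle t(x),G\rangle.$$

**Assumptions (B)**

(B1) The sequence $\{\xi_i\}$ is strictly stationary and PA, $E\xi_1=0$, and $E|\xi_1|^{2+\delta}<\infty$ for some $\delta>0$.

(B2) The weights satisfy $|w_{ni}(x)|\le1/(2n)$. There are $K>0$, $0<r<2$ and $0<\alpha\le1$ such that, for all $n$ and $0<\varepsilon\le1$:

(i) the set $\{t(x):x\in S\}$ contains a Euclidean $\varepsilon$-net of at most $\exp(K\varepsilon^{-r})$ points;

(ii) $Eh_{T_\varepsilon}(\zeta)\le K\varepsilon^\alpha$ for every $\zeta\in\mathcal I$ with $\max_i|\zeta_i|\le\varepsilon\sqrt n$.

(B3) For some $\theta>128/\alpha$, the autocovariances satisfy $\sum_{j>m}\sigma_j=O((\log m)^{-\theta})$.

**Comments on the assumptions**

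(a) The bound on the weights is a uniform version of condition (C4)(i) in Roussas (2001), and the constant $1/2$ is a normalization. It covers averages over regions and smoothers with a fixed bandwidth, but not kernel estimates with shrinking bandwidth. Theorem 2.1 has no such restriction.

(b) Condition (B2) refers only to the weights and to independent errors. Suppose that the functions $i\mapsto nw_{ni}(x)$ on $\{1,\dots,n\}$ have entropy $O(\varepsilon^{-r})$, uniformly in $n$. This may be bracketing entropy in $L^2$ of the uniform law, or uniform $L^2$ entropy. Then (i) and (ii) hold, with $\alpha=(2-r)/4$.

Only (ii) needs checking. If $\varepsilon\sqrt n<1$, it follows from Dudley's entropy bound. Otherwise, take $n$ i.i.d. pairs $(I_j,Z_j)$, where $I_j$ is uniform and, given $I_j=i$, $Z_j$ has the law of $\zeta_i$. Discarding repeated indices and using Jensen's inequality gives

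$$(1-e^{-1})Eh_{T_\varepsilon}(\zeta)\le E\sup_{t\in T_\varepsilon}\sum_jt_{I_j}Z_j.$$

On the right is an empirical process indexed by functions of $L^2$ norm at most $\sigma=\sqrt\varepsilon$, bounded by $M=\varepsilon\sqrt n$. Under either entropy condition, its expected supremum is at most $C(\sigma^{1-r/2}+\sigma^{-r}M/\sqrt n)$, which is $O(\varepsilon^{(2-r)/4})$. See van der Vaart (1998), Lemma 19.36, and Chernozhukov et al. (2014), Theorem 5.2, the latter with envelope $\max(1,|Z_j|)$.

(c) Condition (B3) is stronger than summability. It holds, for example, if $\sum_{j\ge2}\sigma_j(\log j)^\theta<\infty$.

**Theorem 3.1** *(uniform asymptotic normality).* Under (B1)–(B3), as $n\to\infty$,

$$\sup_H|EH(S_n)-EH(G_n)|\to0.$$

The supremum is over all functionals $H$ on the bounded functions on $S$ that are bounded by 1 and are 1-Lipschitz for the uniform norm.

Let $\xi_i'$ be obtained by clipping $\xi_i$ to $[-n^{1/8},n^{1/8}]$ and centering, and put $\xi''=\xi-\xi'$. Both $\xi_i'$ and $\xi_i''$ are nondecreasing functions of $\xi_i$. So both sequences are PA, and their autocovariances satisfy $0\le\sigma_j''\le\sigma_j-\sigma_j'\le\sigma_j$.

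By (B1), $\operatorname{Var}\xi_1''\le Cn^{-\delta/8}$, whence $\sigma_j-\sigma_j'\le Cn^{-\delta/16}$. Use this for $|j|\le n^{\delta/32}$, and (B3) for the other $j$, to get

$$\sum_{j\in\mathbb Z}\sigma_j''\le\sum_{j\in\mathbb Z}(\sigma_j-\sigma_j')\le C\ell^{-\theta}. \tag{3.1}$$

For $\zeta\in\mathcal I$, put $\zeta_i^\varepsilon=\zeta_i1\{|\zeta_i|\le\varepsilon\sqrt n\}$. Since $E|\zeta_i-\zeta_i^\varepsilon|\le1/(\varepsilon\sqrt n)$, relation (2.3) gives, for every nonempty bounded $Q$,

$$Eh_Q(\zeta)\le Eh_Q(\zeta^\varepsilon)+D(Q)/(2\varepsilon). \tag{3.2}$$

Set $B=\sum_{j\in\mathbb Z}\sigma_j$ and $\varepsilon_n=\ell^{-32/\alpha}$. The theorem rests on two propositions. They, and the lemmas that follow, are stated under (B1)–(B3).

**Proposition 3.1.** $Eh_{T_{\varepsilon_n}}(\xi')\to0$.

**Proposition 3.2.** For $0<\varepsilon\le1/2$, and with $C$ independent of $\varepsilon$,

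$$\limsup_n\,[Eh_{T_\varepsilon}(\xi')+Eh_{T_\varepsilon}(G)]\le C\varepsilon^{1-r/2}.$$

Three lemmas are used. The first is an approximate integration by parts inequality.

**Lemma 3.1.** Let $f$ be Lipschitz on $\mathbb R^n$. Suppose that, for each $j$, $\partial_jf\le\psi_j$ almost everywhere on every line parallel to $e_j$. Suppose also that $|\psi_j|\le a$, and that $\psi_j$ has constants $(b,\dots,b)$. Then, for every $i$,

$$E\xi_i'f(\xi')\le\sum_{j=1}^n\sigma_{i-j}E\psi_j(\xi')+C(a\ell^{-\theta}+bn^{1/4}).$$

**Proof.** Let $I=\{1\le j\le n:|j-i|\le n^{1/8}\}$, which has at most $3n^{1/8}$ elements. The vector $\xi'$ lies in the cube $\max_j|y_j|\le2n^{1/8}$. On this cube, the function

$$\sum_{j\in I}y_j\psi_j(y)-f(y)+a\sum_{j\notin I}y_j+6bn^{1/4}\sum_jy_j$$

is nondecreasing in each coordinate. Its covariance with $\xi_i'$ is therefore nonnegative, and so

$$E\xi_i'f(\xi')\le\sum_{j\in I}E\xi_i'\xi_j'\psi_j(\xi')+Ca\ell^{-\theta}+6Bbn^{1/4}.$$

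By (2.1), applied on the cube, $|\operatorname{Cov}(\xi_i'\xi_j',\psi_j(\xi'))|\le4Bbn^{1/8}$. Hence the sum on the right is at most $\sum_{j\in I}\sigma_{i-j}'E\psi_j(\xi')+12Bbn^{1/4}$. By (3.1) and (B3), replacing $\sigma'$ by $\sigma$ and summing over all $j$ costs at most $Ca\ell^{-\theta}$. ■

**Lemma 3.2.** Let $F\in C^3(\mathbb R^n)$ have a bounded gradient, second partial derivatives bounded by $a$, and third partial derivatives bounded by $b$. Then

$$|EF(\xi')-EF(G)|\le Cn(a\ell^{-\theta}+bn^{1/4}).$$

**Proof.** For $0<\tau<1$, put $X_\tau=\sqrt\tau\,\xi'+\sqrt{1-\tau}\,G$. Gaussian integration by parts gives

$$\frac d{d\tau}EF(X_\tau)=\frac12\sum_i\Big[\tau^{-1/2}E\xi_i'\partial_iF(X_\tau)-\sum_j\sigma_{i-j}E\partial_i\partial_jF(X_\tau)\Big].$$

Given $G$, apply Lemma 3.1 with $f=\pm\tau^{-1/2}\partial_iF(X_\tau)$ and $\psi_j=\pm\partial_i\partial_jF(X_\tau)$, regarded as functions of $\xi'$. Then integrate over $\tau$. ■

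Let $T^+$ be the closed convex hull of the coordinatewise positive parts of the elements of $T_{\varepsilon_n}$. It lies in $[0,n^{-1/2}]^n$, and its elements satisfy $n^{-1/2}\sum_it_i\le\varepsilon_n$. From now on, $v(\cdot)$ is computed for $\xi'$.

**Lemma 3.3.** $v(T^+)\le C\sqrt{\varepsilon_n}$.

**Proof.** The contraction principle for 1-Lipschitz maps vanishing at 0 (Ledoux and Talagrand (1991), Theorem 4.12) gives $Eh_{T^+}(\zeta)\le2Eh_{T_{\varepsilon_n}}(\zeta)$ for $\zeta\in\mathcal I$. For nonempty $Q\subset T^+$, use this with (3.2) and (B2)(ii), taking $\varepsilon=\max(\varepsilon_n,\sqrt{D(Q)})\le1$. The result is

$$\gamma(Q)\le C\max(\varepsilon_n,\sqrt{D(Q)})^\alpha. \tag{3.3}$$

In particular, $\gamma(T^+)\le C$.

Apply Lemma 2.1 to $T^+$ and the box $[0,n^{-1/2}]^n$, with $\omega=\varepsilon_n$ and $q\le C\varepsilon_n^{-2}$. Given $t\in T^+$, take $u$ as in (2.5), and put $b_i=\frac12+\varepsilon_n+u(z_i)$. Then

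$$0\le b_i-\sqrt n\,t_i\le2\varepsilon_n+u(z_i)+u(-z_i).$$

Since $\pi$ is now uniform, the average of the $b_i$ is at most $3\varepsilon_n$.

By Hoeffding's inequality and a union bound, some average $u'$ of $\lceil2\ell\varepsilon_n^{-2}\rceil$ members of $U_0$ is within $\varepsilon_n$ of $u$ at every $z_i$. Put $\Delta_i=\min(1,\frac12+2\varepsilon_n+u'(z_i))$. As $t$ varies, this produces vectors $\Delta^1,\dots,\Delta^N\in[0,1]^n$ with

$$\log N\le C\ell^2\varepsilon_n^{-4},\qquad n^{-1}\sum_i\Delta_i^k\le5\varepsilon_n.$$

Each $t\in T^+$ satisfies $\sqrt n\,t\le\Delta^k$ coordinatewise for some $k$.

Every $f\in\mathcal F(T^+)$ is therefore a maximum of at most $N$ functions $f_k$ with $0\le\partial_jf_k\le n^{-1/2}\Delta_j^k$. With $\beta=n^{1/8}$, set

$$\tilde f=\beta^{-1}\log\sum_ke^{\beta f_k},\qquad\psi_j=n^{-1/2}\sum_ke^{\beta(f_k-\tilde f)}\Delta_j^k.$$

Then $0\le\partial_j\tilde f\le\psi_j$, and $n^{-1/2}\sum_j\psi_j\le5\varepsilon_n$. Lemma 3.1 applies with $a=n^{-1/2}$ and $b=\beta/n$. Both $\tilde f$ and $n^{-1/2}\sum_iy_i-\tilde f(y)$ are nondecreasing, so

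$$\operatorname{Var}\tilde f(\xi')\le n^{-1/2}\sum_iE\xi_i'\tilde f(\xi')\le5B\varepsilon_n+C(\ell^{-\theta}+n^{-1/8})\le C\varepsilon_n.$$

Finally, $0\le\tilde f-f\le\beta^{-1}\log N\le C\varepsilon_n$. Thus $f(\xi')$ has standard deviation at most $C\sqrt{\varepsilon_n}$, and the lemma follows. ■

**Proof of Proposition 3.1.** As $T_{\varepsilon_n}$ is symmetric, $h_{T_{\varepsilon_n}}(y)\le h_{T^+}(y)+h_{T^+}(-y)$. The assumptions also hold for $-\xi$, so it suffices to bound $Eh_{T^+}(\xi')$.

Let $Q\subset T^+$ be nonempty. If $D(Q)\ge\varepsilon_n^{1/4}$, then Lemma 3.3 and (3.3) give $\gamma(Q)v(Q)/D(Q)\le C\varepsilon_n^{1/4}$. Otherwise, (2.3) and (3.3) bound the same quantity by $C\varepsilon_n^{\alpha/8}$. In both cases it is at most $C\ell^{-4}$. Relation (2.4) now gives $Eh_{T^+}(\xi')\le C\ell^{-1/2}$. ■

**Proof of Proposition 3.2.** Since $\operatorname{Var}\langle t,G\rangle\le B|t|^2$, condition (B2)(i) and Dudley's entropy bound give $Eh_{T_{2\varepsilon}}(G)\le C\varepsilon^{1-r/2}$.

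Take an $\varepsilon_n$-net as in (B2)(i). Let $T^*$ consist of those differences of its points that have length at most $2\varepsilon$. The logarithm of the number of elements of $T^*$ is at most $2K\ell^{64/\alpha}$. Once $2\varepsilon_n\le\varepsilon$, we have $h_{T_\varepsilon}\le h_{T^*}+2h_{T_{\varepsilon_n}}$.

Put $\beta=\ell^{\theta/2}$ and $F(y)=\beta^{-1}\log\sum_{t\in T^*}e^{\beta\langle t,y\rangle}$. As $|t_i|\le n^{-1/2}$, Lemma 3.2 applies with $a=\beta/n$ and $b=8\beta^2n^{-3/2}$. Hence

$$Eh_{T^*}(\xi')\le Eh_{T_{2\varepsilon}}(G)+C\big(\ell^{64/\alpha-\theta/2}+\ell^{-\theta/2}+\ell^\theta n^{-1/4}\big).$$

The last term tends to 0, because $\theta>128/\alpha$. Proposition 3.1 completes the argument. ■

**Proof of Theorem 3.1.** The set $T_1$ contains all differences $t(x)-t(x')$, and $\gamma(T_1)\le K+1$ by (3.2). Fix $x_0\in S$. Theorem 2.1 and (3.1) give

$$E\sup_x|\langle t(x),\xi''\rangle|\le E|\langle t(x_0),\xi''\rangle|+Eh_{T_1}(\xi'')\le C\ell^{(7-\theta)/2}\to0.$$

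So $\xi$ may be replaced by $\xi'$.

Fix $\varepsilon\le1/2$. In both processes, replace each $t(x)$ by a nearest point of an $\varepsilon$-net with $N\le\exp(K\varepsilon^{-r})$ points. By Proposition 3.2, this changes the two expectations by at most $C\varepsilon^{1-r/2}+o(1)$, uniformly in $H$.

The functional $H$ has now become a function of $N$ linear forms that is 1-Lipschitz for the maximum norm on $\mathbb R^N$. Convolve it with a smooth probability density supported in $[-\varepsilon,\varepsilon]^N$, which changes it by at most $\varepsilon$. Lemma 3.2 then applies with $a=C_\varepsilon/n$ and $b=C_\varepsilon n^{-3/2}$, where $C_\varepsilon$ depends on neither $H$ nor $n$. Its bound tends to 0. Thus

$$\limsup_n\sup_H|EH(S_n)-EH(G_n)|\le C\varepsilon^{1-r/2}+2\varepsilon.$$

Let $\varepsilon\to0$. ■

## References

Alexander, K.S., and Pyke, R. (1986). A uniform central limit theorem for set-indexed partial-sum processes with finite variance. *Annals of Probability* **14**, 582–597.

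Arora, S., Rao, S., and Vazirani, U. (2009). Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM* **56**, Article 5.

Balogh, J., Morris, R., and Samotij, W. (2015). Independent sets in hypergraphs. *Journal of the American Mathematical Society* **28**, 669–709.

Bednorz, W., and Martynek, R. (2026). Weak domination and convex order for Rademacher series. arXiv:2612.36381.

Birkel, T. (1988). Moment bounds for associated sequences. *Annals of Probability* **16**, 1184–1193.

Bulinski, A.V., and Keane, M.S. (1996). Invariance principle for associated random fields. *Journal of Mathematical Sciences* **81**, 2905–2911.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* **41**, 2786–2819.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics* **42**, 1564–1597.

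Denuit, M., Dhaene, J., and Ribas, C. (2001). Does positive dependence between individual risks increase stop-loss premiums? *Insurance: Mathematics and Economics* **28**, 305–308.

Eldan, R., and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics, Vol. 2116, pp. 107–122. Springer.

El Machkouri, M., Volný, D., and Wu, W.B. (2013). A central limit theorem for stationary random fields. *Stochastic Processes and their Applications* **123**, 1–14.

Esary, J.D., Proschan, F., and Walkup, D.W. (1967). Association of random variables, with applications. *Annals of Mathematical Statistics* **38**, 1466–1474.

Ledoux, M., and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Lee, J.R. (2005). On distance scales, embeddings, and efficient relaxations of the cut cone. In *Proceedings of the 16th ACM–SIAM Symposium on Discrete Algorithms*, pp. 92–101.

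Naor, A. (2021). An average John theorem. *Geometry and Topology* **25**, 1631–1717.

Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. *Communications in Mathematical Physics* **74**, 119–128.

Newman, C.M., and Wright, A.L. (1981). An invariance principle for certain dependent sequences. *Annals of Probability* **9**, 671–675.

Newman, C.M., and Wright, A.L. (1982). Associated random variables and martingale inequalities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **59**, 361–371.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability* **15**, 897–919.

Peligrad, M., and Utev, S. (1997). Central limit theorem for linear processes. *Annals of Probability* **25**, 443–456.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique, Palaiseau.

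Roussas, G.G. (2001). Fixed design regression under association. In *Selected Proceedings of the Symposium on Inference for Stochastic Processes*, IMS Lecture Notes–Monograph Series, Vol. 37.

Saxton, D., and Thomason, A. (2015). Hypergraph containers. *Inventiones Mathematicae* **201**, 925–992.

Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *Journal of Theoretical Probability* **13**, 343–356.

Shao, Q.-M., and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Annals of Probability* **24**, 2098–2127.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* **36**, 423–439.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
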